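# DP-AdamW-BC: Bias Correction Can Turn Weight Decay into Loss Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

Private variants of Adam often subtract the variance of the privacy noise from the second moment estimate. We show that this bias correction and decoupled weight decay can be harmless separately and destructive together. We consider smooth objectives with bounded gradients, zero initialization, and a constant learning rate $\eta$. Our results hold in a noise-dominated asymptotic regime: the hyperparameters are specified powers of the horizon $T$, the second moment has long memory, and its estimation error is comparable to the floor at which it is clamped.

In this regime, DP-Adam, DP-AdamBC, and DP-AdamW with polynomially small decay $\lambda$ all drive the average gradient to zero at a polynomial rate. DP-AdamW-BC does not. For each $\lambda$ below an explicit negative power of $T$, we construct a nonconvex objective on $\mathbb R^3$ on which it fails once $\eta\lambda T$ exceeds a constant multiple of $\ln T$. The average gradient norm is then $\Omega(1)$, and the training loss *rises* by $\Omega(1/\lambda)$. Both conclusions and the threshold are tight up to constants. The gradients are exact, so the privacy noise is the only source of randomness. The failure extends to every nonconstant Lipschitz function of the corrected estimate used as the denominator, provided it is bounded away from zero and has at most square-root growth.

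## 1. Introduction

Differentially private (DP) training usually feeds clipped and noised gradients to a standard optimizer (Abadi et al., 2016). In Adam, the noise variance $\Phi$ then dominates the second moment estimate $\hat v_t$. Tang et al. (2023) restore adaptivity by using $\max(\hat v_t-\Phi,\gamma)$ instead, which gives DP-AdamBC. Chooi et al. (2025) add the decoupled weight decay of Loshchilov & Hutter (2019) and obtain DP-AdamW and DP-AdamW-BC. They state convergence bounds of the same form for the two optimizers. Yet the correction lowers accuracy in their experiments, and they suspect an interaction between estimation noise, clamping, and decay.

We prove that such an interaction exists and that it rules out equal guarantees for the two optimizers. Let $G_T$ be the square of the average gradient norm. The following table gives its worst-case value for one admissible scaling from Section 3.2, with $\eta T=T^{0.3}$.

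| | $\lambda=0$ | $\lambda=T^{-0.29}$ |
|---|---|---|
| No correction | $O(T^{-0.3})$ | $\Theta(T^{-0.29})$ |
| Bias correction | $O(T^{-0.3})$ | $\Theta(1)$ |

In the last case, the optimizer starts within $O(1)$ of the optimal loss and ends $\Omega(T^{0.29})$ above it. In the other three cases, the final loss exceeds the initial loss by at most $o(1)$.

The cause is that the corrected denominators fluctuate by constant factors. These fluctuations treat all coordinates alike and carry almost no information about the objective. Nevertheless, in a suitable helical valley they reverse the average effect of weight decay, and the weights grow exponentially.

Section 2 reviews earlier work. Section 3 defines the optimizers and states the bounds. Sections 4 and 5 discuss the results and conclude. The proofs are in Appendices A to C.

## 2. Motivation and Related Work

Tang et al. (2023) observed that uncorrected DP-Adam behaves like DP-SGD with momentum, and they bounded the error of the corrected estimate. Related corrections appear in later private optimizers (Dm et al., 2026; Tasnim et al., 2026). We do not use the convergence theorems of Chooi et al. (2025). In the final rearrangement of their proof of Theorem 3.5, the decay term is missing the factor $2(\delta_0+C_1)/\eta$ that multiplies the other terms.

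For non-private AdamW, Xie & Li (2024) show that deterministic limit points solve the KKT conditions of an $\ell_\infty$-constrained problem. Li, Dong & Lin (2025) prove a convergence rate for sufficiently small decay and illustrate failure for larger decay numerically. The counterexamples of Reddi et al. (2018) for Adam, and of Heilman & Mohanty (2026) for projected AdamW, use a changing sequence of losses.

The closest work is that of Wang & Ning (2026), who study an ODE in which the second moment follows its mean. They show that state-dependent second moments can sustain bounded rotation. They also show that, for a fixed coercive objective satisfying their hypotheses, the long-run distance to the critical set vanishes with $\lambda$. Our effect comes from fluctuations that this ODE omits, and it does not vanish with $\lambda$. Our objective depends on $\lambda$, but its smoothness, gradient bound, and initial gap do not.

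Several ideas come from elsewhere. Reducing fast dynamics to motion along a valley goes back to Katzenberger (1991) and was applied to Adam by Li, Wen & Lyu (2025). Noise-induced motion against an applied force is known in physics as absolute negative mobility (Eichhorn et al., 2002). Building a curve from a loop of admissible directions is the basic device of convex integration (Gromov, 1986).

## 3. DP-AdamW-BC: Algorithm and Theoretical Limits

### 3.1 The Algorithms

Let $g_t$ be the average of $B$ per-example gradients clipped to norm $C$, and let $\Phi=(\sigma C/B)^2$, where $\sigma$ is the noise multiplier. Draw $Z_t\sim\mathcal N(0,I_d)$ independently of $g_t$ and the past. Starting from $\theta_0=m_0=v_0=0$, set

$$
\begin{aligned}
\tilde g_t&=g_t+\sqrt\Phi\,Z_t,\\
m_t&=\beta_1m_{t-1}+(1-\beta_1)\tilde g_t, &\hat m_t&=m_t/(1-\beta_1^t),\\
v_t&=\beta_2v_{t-1}+(1-\beta_2)\tilde g_t^2, &\hat v_t&=v_t/(1-\beta_2^t),\\
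\theta_t&=\theta_{t-1}-\eta\,(D_t^{-1}\hat m_t+\lambda\theta_{t-1}).
\end{aligned}
$$

Scalar functions act coordinatewise. The optimizers differ in the diagonal matrix $D_t$.

- **DP-AdamW** uses $D_t=\operatorname{diag}\sqrt{(\hat v_t+\epsilon_0)/(\Phi+\epsilon_0)}$.
- **DP-AdamW-BC** uses $D_t=\operatorname{diag}\omega(\hat v_t-\Phi)$ with $\omega(z)=\sqrt{\max(z/\gamma,1)}$.

These are Algorithms 1 and 2 of Chooi et al. with their learning rate divided, and their decay multiplied, by $\sqrt{\Phi+\epsilon_0}$ and $\sqrt\gamma$ respectively. This puts the two optimizers on the same scale and leaves $\eta\lambda$ unchanged. Setting $\lambda=0$ gives DP-Adam and DP-AdamBC.

More generally, a **rule** is a Lipschitz function $\omega:\mathbb R\to[1,\infty)$ with $\omega(z)=O(1+\sqrt{|z|})$, used through $D_t=\operatorname{diag}\omega(\hat v_t-\Phi)$. Replacing the clamp by an absolute value or a softplus gives further examples. The rule $\omega\equiv1$ is DP-SGD with momentum and weight decay.

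### 3.2 Privacy and the Noise-Dominated Regime

Fix $\beta_1\in[0,1)$ and $\nu,\gamma,\epsilon_0>0$. Throughout, we let $T\to\infty$ with

$$
\eta=T^{-a},\qquad 1-\beta_2=T^{-b},\qquad \Phi\sqrt{1-\beta_2}=\nu,\qquad \frac13+\frac b2<a<b<\frac{1+2a}{3}.\tag{1}
$$

The table in Section 1 uses $(a,b)=(0.70,0.72)$. Write

$$\tau=\eta T,\qquad M=\frac{\eta}{1-\beta_2}.$$

These are the length of the run and the memory of $\hat v_t$ when each step takes time $\eta$. Both grow polynomially, and $M^3\le\tau$.

*Remark.* The constant $\nu$ is asymptotically the standard deviation of the corrected estimate. Thus (1) keeps this error comparable to the floor $\gamma$. Every optimizer above post-processes the noised gradients and has the privacy guarantee of DP-SGD. With full batches and $\sigma=\Theta(\sqrt T)$, regime (1) describes a fixed privacy budget on a dataset of size $\Theta(T^{1/2-b/4})$.

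### 3.3 Convergence Guarantees

We use the assumptions of Tang et al. and Chooi et al.

**Assumption 3.1.** The objective $F$ has a finite infimum $F_*$, and $F(0)-F_*\le\Delta$.

**Assumption 3.2.** Per-example gradients have norm at most $C_1\le C$, and $\mathbb E[g_t\mid\text{past}]=\nabla F(\theta_{t-1})$.

**Assumption 3.3.** The gradient $\nabla F$ is $L$-Lipschitz.

Define

$$G_T=\Big(\frac1T\sum_{t=1}^T\|\nabla F(\theta_{t-1})\|\Big)^2.$$

The mean squared gradient is at least $G_T$, so our lower bounds apply to it too. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $T$. Constants $c,K>0$ may depend on the fixed parameters, including $d$, but not on $T$ or $\lambda$.

**Theorem 3.4.** *Under (1) and Assumptions 3.1–3.3, the following hold w.o.p. for each $0\le\lambda\le1$.*

*(a) DP-AdamW and the rule $\omega\equiv1$ satisfy $G_T\le K(\tau^{-1}+\lambda)$ and $F(\theta_T)\le F(0)+o(1)$. The same holds for every rule when $\lambda=0$.*

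*(b) Every rule satisfies $G_T\le K\min\{1,\tau^{-1}e^{K\lambda\tau}\}$. If $\lambda>0$, it also satisfies $F(\theta_T)\le F(0)+K/\lambda$.*

*(c) If $F$ is convex, every rule satisfies $G_T\le K(\tau^{-1}+\lambda)$.*

### 3.4 The Lower Bound

Our main result shows that the exponential in part (b) is necessary.

**Theorem 3.5.** *Assume (1). Fix $C,L>0$ and any nonconstant rule, such as that of DP-AdamW-BC. There are $c,K,\Delta>0$ such that, for large $T$ and each*

$$K/\tau\le\lambda\le M^{-3},$$

*there is an objective $F:\mathbb R^3\to\mathbb R$ with exact gradients $g_t=\nabla F(\theta_{t-1})$ that satisfies Assumptions 3.1–3.3 and for which, w.o.p.,*

$$G_T\ge c\min\{1,\lambda e^{c\lambda\tau}\}.$$

*If also $\lambda\tau\ge K\ln T$, then w.o.p.*

$$G_T\ge c\qquad\text{and}\qquad F(\theta_T)\ge F(0)+\frac c\lambda.$$

*Remark (tightness).* On this range of $\lambda$, the worst-case value of $G_T$ lies between $c\min\{1,\tau^{-1}e^{c\lambda\tau}\}$ and $K\min\{1,\tau^{-1}e^{K\lambda\tau}\}$. The total decay that the corrected optimizer tolerates is therefore $\eta\lambda T=\Theta(\ln T)$. The loss increase matches Theorem 3.4(b), and Theorem 3.4(c) shows that nonconvexity is needed.

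*Remark (intuition).* Let $\mathbf 1=(1,1,1)$. Suppose the iterate lies in a narrow valley with direction $e$, and decay pushes it along $-\mathbf 1$. With denominator $D$, its velocity is proportional to

$$-\frac{\langle e,D\mathbf 1\rangle}{\langle e,De\rangle}\,e.$$

For $e=(2,-1,-1)$ and $D=I$, this is zero. If the diagonal of $D$ is a random permutation of $(2,1,1)$, its mean is $e/35$. Jensen's inequality gives the same sign for all independent, identically distributed, nonconstant denominators. The three permutations of $e$ form a closed triangle. Tilting its sides slightly toward $+\mathbf 1$ produces a helix along which decay carries the iterate away from the origin.

*Remark (high dimension).* The growth of $\Phi$ can be traded for dimension. On $\mathbb R^{3j}$, consider $j^{-1}\sum_{i\le j}F(\sqrt j\,\theta^{(i)})$ with noise variance $\Phi/j$ and floor $\gamma/j$. The constants $C_1,L,\Delta$ are unchanged, and each rescaled block runs the process in Theorem 3.5. By a union bound, the conclusions persist for $j=\lceil T^{b/2}\rceil$, where the noise variance per coordinate is bounded.

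## 4. Discussion

*First, the failure is caused entirely by estimation error.* The construction allows $C_1^2<\gamma$. If DP-AdamW-BC were given the noiseless second moment, it would always clamp, and Theorem 3.4(a) would apply.

*Second, smoothing the clamp does not help.* In regime (1), the constant rules are the only ones that escape Theorem 3.5. A floor that exceeds $\nu$ by a sufficient polylogarithmic factor keeps the clamp active after an initial transient, by (3) below. The optimizer then follows the DP-SGD update.

*Third, the result concerns the asymptotic worst case.* A large estimation error is realistic. The text experiments of Chooi et al. use $B=32$ and $\gamma=10^{-8}$, so $C=0.1$ and the default $\beta_2=0.999$ would give $\nu/\gamma\approx31\sigma^2$. However, the total decay in their CIFAR-10 runs is below $10^{-4}$, far under our threshold. We establish an interaction of the kind they suspected, but we do not claim that it explains their measured accuracy gaps.

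## 5. Conclusion

In regime (1), DP-AdamW has the guarantee $G_T=O(\tau^{-1}+\lambda)$, while DP-AdamW-BC loses convergence in the worst case at total decay $\Theta(\ln T)$. Any analysis that treats the two alike must exclude this regime or add assumptions. The exact constant in the threshold, decay above $M^{-3}$, and fixed $\beta_2$ remain open.

## Appendix A. Reduction to a Differential Equation: Proofs

Write $\bar\beta=1-\beta_2$, and let $\tilde O$ hide constants and powers of $\ln T$. We use Azuma's inequality for conditionally sub-Gaussian sums and Bernstein's inequality for independent sub-exponential sums. By a union bound, the resulting estimates hold w.o.p. at all times and on all intervals simultaneously.

Put $\hat v_0=0$ and $\pi_t=\bar\beta/(1-\beta_2^t)\le\bar\beta+1/t$. Then $\hat v_t$ averages the $\tilde g_j^2$ with weights $\pi_t\beta_2^{t-j}\le\pi_t$. Expanding the square gives

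$$
\hat v_t-\Phi=\Phi\sum_{j\le t}\pi_t\beta_2^{t-j}(Z_j^2-1)+\tilde O(\sqrt{\Phi\pi_t})+\sum_{j\le t}\pi_t\beta_2^{t-j}g_j^2.\tag{2}
$$

The last sum has coordinates in $[0,C_1^2]$. Since $\Phi\sqrt{\pi_t}\ge\nu$, we obtain

$$\|\hat v_t-\Phi\|=\tilde O(\Phi\sqrt{\pi_t}).\tag{3}$$

For $s\in[0,\tau]$, let $\theta(s)=\theta_{\lfloor s/\eta\rfloor}$. For a rule, let $D(s)=D_{\lfloor s/\eta\rfloor}$. For DP-AdamW, let $D(s)=I$. In both cases $D(s)\succeq I$.

**Lemma A.1.** *For $0\le\lambda\le1$, w.o.p. there is a Lipschitz path $x$ with $x(0)=0$ such that, almost everywhere,*

$$\dot x=-D^{-1}\nabla F(x)-\lambda x+\xi,\tag{4}$$

*where $\|\xi\|\le\delta$ and $\|x-\theta\|\le\delta$ on $[0,\tau]$, with $\delta=o(\tau^{-1/2})$.*

*Proof.* The vectors $\tilde g_t,m_t,\hat m_t$ are $\tilde O(\sqrt\Phi)$. Also,

$$\hat v_t-\hat v_{t-1}=\pi_t(\tilde g_t^2-\hat v_{t-1})=\tilde O(\Phi\pi_t).$$

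Let $J$ consist of at most $2/\eta$ consecutive indices. Since $\bar\beta\le\eta$, we have $\sum_J\pi_t=\tilde O(1)$. By Cauchy–Schwarz, $\eta\sum_J\sqrt{\pi_t}=\tilde O(\sqrt\eta)$. Set $Q_t=D(\eta t)^{-1}$. Because rules are Lipschitz,

$$\sum_J\|Q_t-Q_{t-1}\|=\tilde O(\Phi).$$

For a rule, $Q_t=D_t^{-1}$. For DP-AdamW, $\|D_t^{-1}\|=O(\sqrt\Phi)$ always, and (3) gives $\|D_t^{-1}-I\|=\tilde O(\sqrt{\pi_t})$ after the first $\tilde O(1)$ steps. In either case,

$$\eta\sum_J(D_t^{-1}-Q_t)\hat m_t=\tilde O(\eta\Phi+\sqrt{\eta\Phi}).$$

Next, $\hat m_t-m_t=\tilde O(\beta_1^t\sqrt\Phi)$ and $m_t=\tilde g_t-\frac{\beta_1}{1-\beta_1}(m_t-m_{t-1})$. Summation by parts yields

$$\eta\sum_JQ_t\hat m_t=\eta\sum_JQ_{t-1}\tilde g_t+\tilde O(\eta\Phi^{3/2}).$$

The matrix $Q_{t-1}$ is determined by the past and has norm at most one. We may therefore replace $\tilde g_t$ by $\nabla F(\theta_{t-1})$ at a further cost of $\tilde O(\sqrt{\eta\Phi})$. Since $\eta\Phi^2=\nu^2M\to\infty$, all these errors are $\tilde O(\eta\Phi^{3/2})$.

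Finally, $\lambda\theta_t$ is a convex combination of $\lambda\theta_{t-1}$ and $-D_t^{-1}\hat m_t$. Hence $\lambda\theta_t=\tilde O(\Phi)$, and a partial step contributes only $\tilde O(\eta\Phi)$. It follows that

$$R(s)=\theta(s)+\int_0^s\big(D^{-1}\nabla F(\theta)+\lambda\theta\big)$$

changes by $\tilde O(\eta\Phi^{3/2})$ on every interval of length at most one. Extend $R$ by zero to $s<0$, and define

$$x(s)=\theta(s)-R(s)+\int_{s-1}^sR.$$

Then $x-\theta=\tilde O(\eta\Phi^{3/2})$ and

$$\dot x=-D^{-1}\nabla F(\theta)-\lambda\theta+R(s)-R(s-1).$$

Smoothness of $F$ gives (4) with $\delta=\tilde O(\eta\Phi^{3/2})$. By (1), $\delta^2\tau=\tilde O(T^{1-3a+3b/2})=o(1)$. ∎

Two consequences will be used repeatedly. Writing $\operatorname{avg}_I$ for the average over an interval $I$,

$$\sqrt{G_T}=\operatorname{avg}_{[0,\tau]}\|\nabla F(x)\|+O(\delta),\qquad \lambda\|x\|\le C_1+\delta.\tag{5}$$

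The second follows from $\frac d{ds}\|x\|\le C_1+\delta-\lambda\|x\|$.

We now describe the denominators of a rule. Let $D_\infty=\operatorname{diag}\omega(\nu Z)$ with $Z\sim\mathcal N(0,I_d)$. For $e\ne0$, put

$$q(e,D)=\frac{De}{\langle e,De\rangle},\qquad A(e)=\mathbb E\langle q(e,D_\infty),\mathbf 1\rangle.$$

The function $A$ is continuous by dominated convergence. Fix a compact set $\mathcal E\subset\mathbb R^d\setminus\{0\}$. For $e,e'\in\mathcal E$ and $D,D'\succeq I$, subtracting the fractions and using $\|De\|^2\le\|D\|\langle e,De\rangle$ gives

$$
\|q(e,D)\|\le K\|D\|,\qquad \|q(e,D)-q(e',D')\|\le K\|D\|\big(\|e-e'\|+\|D-D'\|\big).\tag{6}
$$

Set $H=M^{5/4}$ and $N=\lceil\bar\beta^{-1}\ln^2T\rceil$. Note that $\eta N=\tilde O(M)=o(H)$.

**Lemma A.2.** *For any rule, the following hold w.o.p., uniformly over intervals $I\subset[0,\tau]$ of length at least $H$.*

*(i) $\operatorname{avg}_I\|D\|^3\le K$.*

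*(ii) $|\operatorname{avg}_I\langle q(e,D),\mathbf 1\rangle-A(e)|\le KC_1^2+o(1)$ for all $e\in\mathcal E$.*

*(iii) For $s\ge\eta N$, we have $\|D(s)\|=\tilde O(1)$. If also $s\le s'\le s+\sqrt M$, then $\|D(s)-D(s')\|\le KC_1^2+o(1)$.*

*Here $K$ depends only on $d,\omega,\nu,\mathcal E$ and an upper bound on $C_1$.*

*Proof.* For $t\ge N$, define

$$X_t=\Phi\bar\beta\sum_{j=0}^{N-1}\beta_2^j(Z_{t-j}^2-1).$$

Since $\beta_2^N\le e^{-\ln^2T}$ and $\Phi\bar\beta$ is polynomially small, (2) gives

$$\|D_t-\operatorname{diag}\omega(X_t)\|\le KC_1^2+o(1).\tag{7}$$

The process $X_t$ is stationary and uniformly sub-exponential. Its coordinates are independent, their variances tend to $\nu^2$, and its largest coefficient tends to zero. By the central limit theorem, $X_t$ converges in law to $\nu Z$.

For $\ell\bar\beta\le1$, the squared coefficients of $X_{t+\ell}-X_t$ sum to $O(\ell\bar\beta)$. Thus this difference is $\tilde O(M^{-1/4})$ when $\ell\le2\sqrt M/\eta$. Together with (7), this proves (iii).

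Let $\phi$ be continuous with $|\phi(z)|\le K(1+\|z\|)^{3/2}$. Split any block of at least $H/(3\eta)$ consecutive indices into residue classes modulo $N$. Each class consists of at least $M^{1/4}/\operatorname{polylog}T$ independent copies of $X_t$. Truncate at $\|X_t\|\le\ln^2T$ and apply Hoeffding's inequality to each class. W.o.p., the block average of $\phi(X_t)$ is $\mathbb E\phi(X_t)+o(1)$. By uniform integrability, this equals $\mathbb E\phi(\nu Z)+o(1)$.

Apply this to $\|\operatorname{diag}\omega(z)\|^3$ and to $\langle q(e,\operatorname{diag}\omega(z)),\mathbf 1\rangle$ for $e$ in a $1/T$-net of $\mathcal E$. By (6), the limit is uniform in $e$. Using (6) and (7) then proves (i) and (ii), apart from the contribution of $[0,\eta N]$.

On that segment, (3) gives $\|D_t\|=\tilde O(1+(\bar\beta t)^{-1/4})$ for $t\ge1$, and $\|D_0\|=O(\bar\beta^{-1/4})$. Hence

$$\int_0^{\eta N}\|D\|^3=\tilde O(M)=o(H),$$

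so the segment is negligible in both averages. ∎

## Appendix B. Convergence Guarantees: Proofs

*Proof of Theorem 3.4.* Let $V=F(x)-F_*+\frac\lambda2\|x\|^2$ and $r=\nabla F(x)+\lambda x$. Equation (4) reads

$$\dot x=-D^{-1}r+(D^{-1}-I)\lambda x+\xi.$$

Use Young's inequality, the bound $(D^{-1}-I)^2D\preceq D-I$, and $\lambda\|x\|^2\le2V$. These give

$$\dot V\le-\tfrac12\langle r,D^{-1}r\rangle+2\lambda\|D-I\|V+\|D\|\delta^2.$$

Lemma A.2(i) gives $\int_0^\tau\|D\|\le K\tau$, which is also trivially true for DP-AdamW. By Grönwall's inequality, for all $s\le\tau$,

$$V(s)+\frac12\int_0^s\langle r,D^{-1}r\rangle\le\bar V:=\big(V(0)+o(1)\big)\exp\Big(2\lambda\int_0^\tau\|D-I\|\Big).$$

Cauchy–Schwarz gives

$$(\operatorname{avg}\|r\|)^2\le\operatorname{avg}\langle r,D^{-1}r\rangle\cdot\operatorname{avg}\|D\|\le K\bar V/\tau.$$

Since $\lambda^2\|x\|^2\le2\lambda\bar V$, (5) yields

$$G_T\le K(\tau^{-1}+\lambda)\bar V+o(\tau^{-1}).$$

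In part (a), $\bar V=F(0)-F_*+o(1)$, which proves both claims. In part (b), $\bar V\le Ke^{K\lambda\tau}$ and $1+\lambda\tau\le e^{\lambda\tau}$. Also $G_T\le C_1^2$. The loss bound follows from (5), because $F$ is $C_1$-Lipschitz.

For (c), write $g=\nabla F(x)$. Convexity gives $\langle g,x\rangle\ge F(x)-F(0)\ge-\Delta$, so

$$\frac d{ds}F(x)\le-\tfrac12\langle g,D^{-1}g\rangle+\lambda\Delta+\tfrac12\|D\|\delta^2.$$

Integrate and apply Cauchy–Schwarz as before. ∎

*Remark.* The term $\lambda$ in (a) and (c) is necessary. For $1/\tau\le\lambda\le\min(C^2,L)$, take the convex function on $\mathbb R$ with

$$F'(x)=-\sqrt\lambda\min\{1,(3-\sqrt\lambda x)_+\}.$$

Its initial gap is $5/2$. Equation (4) gives $\dot x\le\sqrt\lambda+\delta-\lambda x$. Thus w.o.p. every iterate is at most $2/\sqrt\lambda$, and $G_T=\lambda$.

## Appendix C. The Lower Bound: Proofs

From now on, $d=3$, the rule is nonconstant, and $1/\tau\le\lambda\le M^{-3}$.

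### C.1 The Helix

**Lemma C.1.** *There is a smooth curve $\Gamma:\mathbb R\to\mathbb R^3$ with*

$$\Gamma(1)=0,\qquad \Gamma(u+1)=\Gamma(u)+\mathbf 1,\qquad \Gamma'(u)\neq0,\qquad A(\Gamma'(u))<0$$

*for all $u$, which induces an embedding of $\mathbb R/\mathbb Z$ in $\mathbb R^3/\mathbb Z\mathbf 1$.*

*Proof.* The set $\mathcal A=\{e\ne0:A(e)<0\}$ is an open cone, invariant under coordinate permutations. The entries $d_1,d_2,d_3$ of $D_\infty$ are independent and identically distributed. They are nonconstant because $\omega$ is continuous and nonconstant. Thus $Y=d_1/(d_1+d_2+d_3)$ is nonconstant with mean $1/3$.

For $1\le r\le2$, Jensen's inequality gives

$$A(r,-1,-1)=\mathbb E\frac{(r+1)Y-1}{1+(r^2-1)Y}\le\frac{r-2}{r^2+2}.$$

The integrand is concave in $Y$, and strictly so when $r=2$. Hence $A(r,-1,-1)<0$ on all of $[1,2]$. For $|r|\le1$, symmetry between $d_1$ and $d_2$ gives

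$$A(r,-r,-1)=-\mathbb E\frac{d_3}{r^2(d_1+d_2)+d_3}<0.$$

Therefore $\mathcal A$ contains the polygonal path

$$(2,-1,-1)\to(1,-1,-1)\to(-1,1,-1)\to(-1,2,-1).$$

Let $\Pi(z_1,z_2,z_3)=(z_3,z_1,z_2)$ and $e_0=(2,-1,-1)+\varepsilon\mathbf 1$. For small $\varepsilon>0$, openness gives a polygonal path in $\mathcal A$ from $e_0$ to $\Pi e_0$. Parametrize it smoothly as $e(u)$ on $[0,1/3]$, pausing at every vertex and spending nearly all the time at $e_0$. Extend it by $e(u+1/3)=\Pi e(u)$.

The resulting loop has period one. Its mean is fixed by $\Pi$, so it equals $h\mathbf 1$ for some $h$. We can make $h$ arbitrarily close to $\varepsilon$, and in particular positive. Set $\Gamma(u)=h^{-1}\int_1^ue$.

It remains to remove self-intersections. By Whitney's theorem, smooth embeddings of a circle into a three-dimensional manifold are $C^1$-dense among smooth maps (Hirsch, 1976, Chapter 2). Perturb the induced map into $\mathbb R^3/\mathbb Z\mathbf 1$ to an embedding, lift it, and translate it so that $\Gamma(1)=0$. A small perturbation keeps $\Gamma'$ in $\mathcal A$. ∎

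Periodicity implies that $\Gamma(u)=u\mathbf 1+O(1)$ and that $A(\Gamma')$ is bounded away from zero.

### C.2 The Objective

By the tubular neighborhood theorem, there is $r_0>0$ such that every $X$ within distance $3r_0$ of $\Gamma$ has a unique nearest point $\Gamma(U(X))$, with $U$ smooth. Call the points within distance $r_0$ the *inner tube*. Let $\chi$ be a smooth cutoff of the distance to $\Gamma$, equal to one on the inner tube and zero beyond distance $2r_0$.

Replace $U$ by $\chi U+(1-\chi)\langle X,\mathbf 1\rangle/3$. This function is defined everywhere and is unchanged on the inner tube. By periodicity, its first two derivatives are bounded. On the curve, $\langle\Gamma',\nabla U\rangle=1$.

We will fix a constant $k\ge1$ and then a small constant $\mu>0$. Put

$$u_*=\frac{\mu^2}{8\sqrt\lambda},$$

which tends to infinity. Define $\varphi$ by $\varphi(1)=0$ and

$$\varphi'(u)=-\min\{k,(2k-u)_+\}+k\min\{(u-u_*)_+,u_*\}.$$

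This profile has a short descent, a long flat stretch, and then an ascent.

Let $u(x)=U(\sqrt\lambda x)$. Wherever $\chi(\sqrt\lambda x)\ne0$, let $y(x)$ be $x$ minus its nearest point on the dilated curve $\lambda^{-1/2}\Gamma$. Define

$$W(x)=\mu\big(\sqrt{1+\|y(x)\|^2}-1\big),\qquad F(x)=\varphi(u(x))+\chi(\sqrt\lambda x)\,W(x).$$

Give every example the loss $F$, so that batch gradients are exact.

In the rest of this appendix, $K$ may depend on $k$ but not on $\mu$, while $o(1)$ terms may depend on both. We have $F(0)=0$ and $F\ge-2k^2$, so we take $\Delta=2k^2$. The Jacobian of $y$ is bounded, and

$$n:=\nabla W=\frac{\mu y}{\sqrt{1+\|y\|^2}}.$$

Moreover, $W\le K\mu/\sqrt\lambda$ on the support of the cutoff, $|\varphi'|\le ku_*$, and $\varphi'$ is $k$-Lipschitz. Consequently $\|\nabla F\|\le K\mu$, and $\nabla F$ is $(K\mu+o(1))$-Lipschitz. For small $\mu$, Assumptions 3.1–3.3 hold with $C_1=K\mu\le\min(1,C)$.

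### C.3 Motion over One Block

Work on the events of Lemmas A.1 and A.2, with $\mathcal E=\Gamma'(\mathbb R)$. The remaining argument is deterministic. We regard $u,y,W,n$ as functions of time along $x(s)$.

Call a time *anchored* if $\sqrt\lambda x$ lies in the inner tube, $1\le u\le3u_*$, and $W\le H\lambda u^2$.

**Lemma C.2.** *There is $K_0\ge1$, depending only on $\omega,\nu,\Gamma$, with the following property for every $k$, every sufficiently small $\mu$, and large $T$. Let $s_0$ be anchored, and put $u_0=u(s_0)$. On $[s_0,\min(s_0+2H,\tau)]$,*

$$u=u_0+o(1),\qquad \sqrt\lambda\,y=o(1).\tag{8}$$

*If $s_0+2H\le\tau$, there is $s_1\in[s_0+H,s_0+2H]$ with $W(s_1)\le H\lambda u(s_1)^2$ and*

$$\frac{u(s_1)-u_0}{\lambda(s_1-s_0)}=\alpha u_0-p\,\varphi'(u_0)+r,\qquad \alpha,p\in[K_0^{-1},K_0],\quad|r|\le K_0.\tag{9}$$

*Proof.* Put $w=\sqrt\lambda u_0\le\mu^2/2$. At time $s_0$, we have $\|y\|\le1+W/\mu=O(H)$. By (4) and (5), the speed of $x$ is bounded. Since $\sqrt\lambda H\le M^{-1/4}$, this proves (8). In particular, $\sqrt\lambda x$ stays in the inner tube.

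**Step 1: The iterate is usually near the valley floor.** Write

$$\dot x=-D^{-1}n+f,\qquad f=-\sqrt\lambda\,\varphi'(u)D^{-1}\nabla U-\lambda x+\xi,$$

where $\nabla U$ is evaluated at $\sqrt\lambda x$. We have $|\varphi'(u_0)|\le ku_0$, $\lambda\|x\|\le Kw$, and $\delta=o(\sqrt\lambda)$. Hence $\|f\|\le Kw$. Young's inequality gives

$$\dot W\le-\tfrac12\langle n,D^{-1}n\rangle+\tfrac12\|D\|\|f\|^2.$$

Integrate over $[s_0,s_0+2H]$, using $W(s_0)\le Hw^2$ and Lemma A.2(i). This gives $\int\langle n,D^{-1}n\rangle\le KHw^2$. Since $D\succeq I$, and by Cauchy–Schwarz,

$$\int\|\dot x\|^2\le KHw^2,\qquad\int\|n\|\le KHw.\tag{10}$$

Call a time *calm* if $\|n\|\le w/\mu$. By (10), the other times have measure at most $K\mu H$. At a calm time, $\|n\|\le\mu/2$, so

$$\|y\|\le2w/\mu^2,\qquad W\le2w^2/\mu^3.$$

For small $\mu$, we can choose a calm $s_1\in[s_0+H,s_0+2H]$. It satisfies the required bound on $W$ for large $T$. Let $I=[s_0,s_1]$.

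**Step 2: Projecting onto the valley.** Put $q(s)=q(\Gamma'(u(s)),D(s))$. Then $\langle q,\Gamma'\rangle=1$. Since $n\perp\Gamma'$, we also have $\langle q,D^{-1}n\rangle=0$. Differentiating $x=\lambda^{-1/2}\Gamma(u)+y$ and taking the inner product with $q$ gives

$$\lambda^{-1/2}\dot u=\langle q,f\rangle-\langle q,\dot y\rangle.\tag{11}$$

By (8),

$$\varphi'(u)\langle\Gamma',\nabla U\rangle=\varphi'(u_0)+o(1)u_0,\qquad\lambda x=\sqrt\lambda\,\big(\Gamma(u_0)+o(1)\big).$$

Define

$$p=\operatorname{avg}_I\frac1{\langle\Gamma',D\Gamma'\rangle},\qquad r=-\operatorname{avg}_I\langle q,\Gamma(u_0)-u_0\mathbf 1\rangle.$$

Lemma A.2(i), Jensen's inequality, and (6) give the bounds on $p$ and $r$ in (9). The constant $K_0$ does not depend on $k$ or $\mu$, since $C_1\le1$. By (6) and Lemma A.2(ii),

$$\left|\lambda^{-1/2}\operatorname{avg}_I\langle q,f\rangle+A(\Gamma'(u_0))u_0+p\,\varphi'(u_0)-r\right|\le(K\mu^2+o(1))u_0.\tag{12}$$

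**Step 3: Transverse motion is negligible.** We have $\|\dot y\|\le K\|\dot x\|$. Cut $I\setminus[0,\eta N)$ into $O(H/\sqrt M)$ pieces of length at most $\sqrt M$. In each piece whose closure contains a calm time, let $J$ be the interval from its first calm time to its last. Let $q_J$ be the value of $q$ at the left endpoint of $J$.

Both endpoints of $J$ are calm, and $\|q_J\|=\tilde O(1)$ by Lemma A.2(iii). Therefore

$$\sum_J\left|\int_J\langle q_J,\dot y\rangle\right|=\tilde O(Hw/\sqrt M)=o(Hw).$$

On $J$, (6), (8), and Lemma A.2(iii) give $\|q-q_J\|\le(K\mu^2+o(1))\|D\|$. By Cauchy–Schwarz and (10),

$$\sum_J\int_J\|q-q_J\|\|\dot y\|\le(K\mu^2+o(1))Hw.$$

Every remaining time of $I$ lies in $[0,\eta N]$ or is not calm. These times form a set $S$ of measure at most $(K\mu+o(1))H$. Hölder's inequality gives

$$\int_S\|q\|\|\dot y\|\le|S|^{1/6}\Big(\int_I\|q\|^3\Big)^{1/3}\Big(\int_I\|\dot y\|^2\Big)^{1/2}\le(K\mu^{1/6}+o(1))Hw.$$

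Now average (11) over $I$, divide by $\sqrt\lambda$, and use (12). We obtain the identity in (9) with

$$|\alpha+A(\Gamma'(u_0))|\le K\mu^{1/6}+o(1).$$

Enlarge $K_0$ so that $-A(\Gamma')$ takes values in $[2/K_0,K_0/2]$. Then $\alpha\in[K_0^{-1},K_0]$ for small $\mu$ and large $T$. ∎

### C.4 Proof of Theorem 3.5

Set $k=4K_0^2$, and fix $\mu$ small enough for Section C.2 and Lemma C.2. Let $u^\dagger=(1+k^{-2})u_*$. We bound the right side of (9) in three ranges.

- If $1\le u_0\le k$, then $\varphi'(u_0)=-k$. The right side is at least $u_0/K_0$.
- If $k\le u_0\le u^\dagger$, then $\varphi'(u_0)\le u_0/k$ and $|r|\le K_0u_0/k$. The right side is at least $u_0/(2K_0)$.
- If $2u_*\le u_0\le3u_*$, then $\varphi'(u_0)=ku_*$. The right side is at most $K_0(1-u_*)<0$.

Time zero is anchored, with $u=1$. Each block changes $u$ by $o(1)$, so these three bounds keep $u$ in $[1,3u_*]$ at the block endpoints. Every endpoint is therefore anchored, and Lemma C.2 applies repeatedly until less than $2H$ time remains.

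Since $\lambda H=o(1)$, a block starting at or below $u^\dagger$ multiplies $u$ by at least $e^{\lambda(s_1-s_0)/(4K_0)}$. Once an endpoint exceeds $u^\dagger$, no later endpoint falls below $u^\dagger-o(1)$. Using (8) between endpoints and on the final partial block, we get

$$u(s)\ge(1-o(1))\min\{e^{\lambda s/(4K_0)},u^\dagger\}\qquad(0\le s\le\tau).\tag{13}$$

**The gradient.** Put $\Lambda=\min\{e^{\lambda\tau/(8K_0)},u_*\}$. By choosing the constant in the hypothesis $\lambda\tau\ge K$, we can make $\Lambda$ exceed any given constant. By (13), $u\ge\Lambda/2$ on $[\tau/2,\tau]$ and $u>0$ throughout. Since $\langle\mathbf 1,\sqrt\lambda x\rangle=3u+O(1)$,

$$\langle\mathbf 1,x(\tau)\rangle\ge0,\qquad\operatorname{avg}_{[0,\tau]}\lambda\langle\mathbf 1,x\rangle\ge\tfrac12\sqrt\lambda\,\Lambda.$$

On the other hand, (4) implies

$$\frac d{ds}\langle\mathbf 1,x\rangle+\lambda\langle\mathbf 1,x\rangle\le\sqrt3\,\big(\|\nabla F(x)\|+\delta\big).$$

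Integrating and using (5) with $\delta=o(\sqrt\lambda)$ gives

$$G_T\ge\frac{\lambda\Lambda^2}{16}=\frac1{16}\min\Big\{\lambda e^{\lambda\tau/(4K_0)},\frac{\mu^4}{64}\Big\}.$$

This is the first claim. If $\lambda\tau\ge4K_0\ln T$, the first term in the minimum is at least $\lambda T\ge1$, so $G_T\ge c$.

**The loss.** Suppose again that $\lambda\tau\ge4K_0\ln T$. Since $u^\dagger\le T$, (13) gives $u(\tau)\ge u_*+u_*/(2k^2)$ for large $T$. The function $\varphi$ is nondecreasing beyond $2k$, and $W\ge0$. Hence

$$F(\theta_T)\ge\varphi(u(\tau))-C_1\delta\ge\frac{u_*^2}{8k^3}-2k^2-o(1)=\frac{\mu^4}{512k^3\lambda}-O(1).$$

As $\lambda\to0$ and $F(0)=0$, this proves $F(\theta_T)\ge F(0)+c/\lambda$. ∎
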